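\documentclass[10pt]{article}
\usepackage{geometry,parskip,amssymb,amsmath,amsthm,natbib}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\codim}{codim}

\title{\Large\bf Realizing Means of Persistent Homology Rank Functions}
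\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank functions place persistent homology in a linear space, where samples can be averaged. Their average is usually not a rank function. In this paper, we ask how far it can be from one. For single-parameter modules with at most $N$ bars in a bounded window, we show that the worst-case $L^p$ distance has order exactly $\sqrt{\log N}$ for every finite $p$. The upper bound rests on a result in discrepancy theory: every probability measure on the square admits $N$ points with $L^p$ discrepancy $O_p(\sqrt{\log N}/N)$, the rate that is optimal for Lebesgue measure. With two or more parameters, the worst-case distance is nearly linear in the number of generators. Over any field, there is a module with at most $N$ generators such that half of its rank invariant is at $L^1$ distance $N/(\log N)^{O(1)}$ from every rank invariant. This follows from a rigidity theorem for matrix algebras whose commutators have small rank.
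\end{abstract}

\section{Introduction}

Persistent homology summarizes a filtered space by a persistence module, and the \emph{rank function} records the ranks of the structure maps of this module. For one filtration parameter, it carries the same information as the barcode. For several parameters, where it is called the \emph{rank invariant}, it remains available although barcodes do not \citep{CZ}. Because rank functions can be added and scaled, they can be studied by functional data analysis (FDA). \citet{RT} used them for principal component analysis. \citet{Wang} proved stability bounds for the unweighted $L^p$ metrics and built classifiers from rank functions in both one and two parameters.

One argument made by \citet{Wang} for this approach is that rank functions are easier to relate to the data than vectorizations are. However, FDA leaves the set of rank functions at its first step, when the sample mean is computed. The mean can be read as the persistent homology of a typical sample only if some persistence module has approximately those ranks. This suggests a question that, to our knowledge, has not been studied: \emph{how far can a mean of rank functions be from the rank function of a module?}

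We answer this question up to constants in one parameter, and up to logarithmic factors in several. Consider modules with at most $N$ generators, so that all ranks lie between $0$ and $N$. In one parameter, every mean is within $O(\sqrt{\log N})$ of the rank function of a single barcode, in every $L^p$ with $p<\infty$, and this order is attained. In two parameters, the mean of just two modules can be at distance $N/(\log N)^{O(1)}$ from all rank invariants. No module then approximates the mean much better than the zero module does.

Each answer requires a new result outside of persistence. The first is an optimal $L^p$ discrepancy bound for arbitrary planar measures. The second says that $k$ copies of the algebra of $2\times2$ matrices cannot nearly commute, in the sense of rank, on a space of dimension $2^{k-1}$.

Section \ref{sec:prelim} fixes the setting and reviews means in persistent homology. Section \ref{sec:one} treats one parameter and Section \ref{sec:multi} treats several; each describes the earlier work closest to its results. Section \ref{sec:discussion} discusses what remains open. All proofs are collected in Appendix \ref{app:proofs}.

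\section{Preliminaries: Rank Functions and Their Means}
\label{sec:prelim}

This section introduces the objects we average and the quantity we estimate.

\subsection{Modules, Ranks, and Metrics}

Fix a field $\F$ and give $\R^n$ the product order $\preceq$. An \emph{$n$-parameter persistence module} $M$ is a functor from $(\R^n,\preceq)$ to finite-dimensional $\F$-vector spaces. Its rank function, or rank invariant, is
\[
\beta^M(x,y):=\rank\big(M(x)\to M(y)\big),\qquad x\preceq y.
\]
This function is monotone in each coordinate, and hence Lebesgue measurable. When $n=1$, the module is a direct sum of interval modules, called its \emph{bars} \citep{CB}, and $\beta^M(x,y)$ counts the bars containing $x$ and $y$.

We rescale all filtration values to the unit window. Let $\cM_n(N)$ be the class of finitely presented modules that vanish outside $[0,1)^n$ and are generated by at most $N$ elements. Thus $\cM_1(N)$ consists of the barcodes with at most $N$ bars $[b,d)\subset[0,1)$. Following \citet{Wang}, we use unweighted norms: $\|\cdot\|_p$ is the $L^p$ norm for Lebesgue measure on
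\[
\Omega_n:=\{(x,y)\in[0,1]^n\times[0,1]^n: x\preceq y\}.
\]
Since $\Omega_n$ has volume less than $1$, these norms increase with $p$.

\subsection{Means in Persistent Homology}

\noindent\textbf{Means of Persistence Diagrams.} Fr\'echet means for the Wasserstein metrics are diagrams by definition, but they need not be unique \citep{Mileyko,Turner}. One can instead average diagrams as measures. The result is unique but has fractional multiplicities. \citet{DL} approximate it, in a transport metric, by measures with few atoms and real weights. An approximation by a barcode requires integer weights.

\noindent\textbf{Means of Rank Functions.} The \emph{mean rank function} of a sample $M_1,\dots,M_m$ is $\bar\beta:=\frac1m\sum_i\beta^{M_i}$. For $n=1$, it is a distribution function of the mean measure. Rounding its values to integers does not in general give a rank function, because the multiplicities recovered by inclusion--exclusion may become negative.

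\begin{definition}[Realization Gap]
The \emph{realization gap} is
\[
\Gamma_{n,p}(N):=\sup_{\bar\beta}\ \inf_M\ \|\bar\beta-\beta^M\|_p,
\]
where $\bar\beta$ ranges over the means of all finite samples from $\cM_n(N)$, and $M$ ranges over all $n$-parameter persistence modules.
\end{definition}

The choice $M=0$ gives $\Gamma_{n,p}(N)\le N$. For $p=2$, the gap has a statistical meaning. Writing $\mathrm{Var}:=\frac1m\sum_i\|\beta^{M_i}-\bar\beta\|_2^2$ for the variance used in FDA, we have
\begin{equation}
\label{eq:frechet}
\frac1m\sum_{i=1}^m\|\beta^{M_i}-\beta^M\|_2^2=\mathrm{Var}+\|\bar\beta-\beta^M\|_2^2 .
\end{equation}
So $\Gamma_{n,2}(N)^2$ is the largest increase in variance caused by requiring the center of a sample to be a module.

\section{$L^p$-Realizability of Mean Rank Functions}
\label{sec:one}

In this section, we determine the order of $\Gamma_{1,p}(N)$. Pooling the bars of a sample and keeping each independently with probability $1/m$ gives $\Gamma_{1,2}(N)\le\sqrt N$. To do better, we view the problem as one of discrepancy.

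\subsection{Approximating Planar Measures by Points}

For a measure $\mu$ on $[0,1]^2$, write $F_\mu(x,y):=\mu([0,x]\times[0,y])$. Given $\mu$ of mass $N$, one seeks a sum $\nu$ of $N$ unit point masses for which $F_\nu-F_\mu$ is small.

When $\mu$ is uniform, the best $L^p$ error has order $\sqrt{\log N}$ for $1\le p<\infty$. The lower bounds are due to \citet{Roth} and \citet{Halasz}, and the upper bounds to \citet{Davenport} and \citet{Chen}. For arbitrary $\mu$, \citet{ABN} obtained $O((\log N)^{3/2})$ in the supremum norm and asked whether any measure is harder to approximate than the uniform one. The coloring bound behind their estimate is now known to be sharp \citep{Wei}. \citet{Maga} recently addressed their question for the supremum norm in the plane, by recursive sparsification of matrices.

No general estimate in the supremum norm can give an order below $\log N$ \citep{Schmidt}. For finite $p$, we reach the uniform rate for every measure.

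\begin{proposition}[Optimal $L^p$ Discrepancy for Planar Measures]
\label{prop:planar}
Let $1\le p<\infty$ and $N\ge2$. For every Borel measure $\mu$ on $[0,1]^2$ of mass at most $N$, there is a sum $\nu$ of $\lfloor\mu([0,1]^2)\rfloor$ unit point masses, not necessarily distinct, such that
\[
\|F_\nu-F_\mu\|_{L^p([0,1]^2)}\le C_p\sqrt{\log N}.
\]
The constant $C_p$ depends only on $p$.
\end{proposition}

The proof distributes points among successively thinner vertical strips. There are $O(\log N)$ rounds, each creating an error of bounded norm, so the task is to make these errors orthogonal. Random rounding does this for part of each error, but leaves a bias. The bias cannot simply be subtracted, because a strip cannot give up points where it has none.

We remove as much of the bias as positivity allows, by least squares. What remains has mean zero between consecutive points of a thinner strip. These remainders are then martingale differences in the vertical coordinate. The optimality conditions we use are modeled on those of isotonic regression \citep{Barlow}, and the rounding step is unbiased matrix rounding in the sense of \citet{Doerr}.

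\subsection{The Realization Gap in One Parameter}

\begin{theorem}[Single-Parameter Realization Gap]
\label{thm:one}
There is an absolute constant $c>0$ such that, for all $1\le p<\infty$ and $N\ge2$,
\[
c\sqrt{\log N}\le\Gamma_{1,p}(N)\le C_p\sqrt{\log N}.
\]
The upper bound is achieved by modules in $\cM_1(N)$.
\end{theorem}

\begin{remark}
The proof gives $C_p=O(p\,4^p)$. The bound does not depend on the size of the sample or on the positions of its bars, and no strip around the diagonal is excluded. The lower bound is a direct reduction to the theorem of \citet{Halasz}.
\end{remark}

Combining Theorem \ref{thm:one} with \eqref{eq:frechet} gives the following.

\begin{corollary}
For every sample $M_1,\dots,M_m\in\cM_1(N)$ with $N\geq 2$, there is $M\in\cM_1(N)$ such that
\[
\frac1m\sum_{i=1}^m\|\beta^{M_i}-\beta^M\|_2^2\le\mathrm{Var}+C_2^2\log N .
\]
The rank functions of any two modules minimizing the left-hand side are within $2C_2\sqrt{\log N}$ of each other in $L^2$.
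\end{corollary}

\section{Mean Rank Invariants in Multiparameter Persistent Homology}
\label{sec:multi}

In this section, we show that nothing like Theorem \ref{thm:one} holds for $n\ge2$. If the sample consists of direct sums of interval modules, random selection of summands still gives an $L^2$ error of at most $\sqrt N$. Our example uses the fact that incomparable parameter values can carry an arbitrary configuration of subspaces.

\subsection{Configurations of Subspaces: An Obstruction to Halving}

Let $k\ge2$, $D:=2^{k-1}$, and $E:=(\F^2)^{\otimes k}$, so that $\dim E=2D$. Consider the three lines of $\F^2$ spanned by $(1,0)$, $(0,1)$, and $(1,1)$. Replacing one tensor factor of $E$ by one of these lines gives subspaces $\Lambda_1,\dots,\Lambda_{3k}$, grouped into $k$ triples according to the tensor factor. They satisfy
\begin{equation}
\label{eq:config}
\dim(\Lambda_i\cap\Lambda_j)=
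\begin{cases}
D&\text{if }i=j,\\
0&\text{if $i\neq j$ are in the same triple},\\
D/2&\text{otherwise.}
\end{cases}
\end{equation}
These numbers cannot all be halved, even approximately.

\begin{proposition}[No Approximate Halving]
\label{prop:halving}
There is an absolute constant $c>0$ with the following property. Let $X_1,\dots,X_{3k}$ be subspaces of a vector space $V$ over any field. If
\[
|\dim V-D|\le\delta\quad\text{and}\quad\big|\dim(X_i\cap X_j)-\tfrac12\dim(\Lambda_i\cap\Lambda_j)\big|\le\delta\quad\text{for all }i,j,
\]
then $\delta\ge cD/k^{18}$.
\end{proposition}

Excluding $\delta=0$ is elementary. Each triple would define an action of the $2\times2$ matrices on $V$, and these actions would commute, forcing $2^k$ to divide $\dim V$. The content of the proposition is that the obstruction survives errors almost as large as $\dim V$.

\noindent\textbf{Almost Commuting Matrix Algebras.} The corresponding problem for the operator norm is that of ``overlapping qubits'' \citep{CRSV}. For the Hilbert--Schmidt norm, it is governed by stability theorems for finite groups \citep{GH,CVY}. Arguments for these norms typically average over a group, and averaging does not preserve small rank. Stability in the rank metric was studied by \citet{EG}, and \citet{BBG} proved that every finite-dimensional algebra is rank-stable. Their estimates lose a power of the dimension of the algebra, which here is $4^k$ and exceeds $D$. We need a loss that is polynomial in $k$.

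We obtain it by showing that two almost commuting matrix algebras can be made to commute at a cost independent of their sizes (Lemma \ref{lem:merge}). Merging in pairs then takes only $O(\log k)$ rounds. The proof adapts four known devices: the lemma of \citet{Flanders} on spaces of matrices of bounded rank; differentiation of low-rank families, as in \citet{CM}; the construction of a representation from a Hankel matrix \citep{Fliess}; and canonical minimizers of submodular functions, as in the theory of shrunk subspaces \citep{FSG}.

\subsection{The Realization Gap in Several Parameters}

The configuration \eqref{eq:config} has only $3k$ subspaces. It can therefore be encoded in a module in such a way that each relevant rank occupies a region of volume $k^{-O(1)}$, and so is visible to the $L^1$ norm.

\begin{theorem}[Multiparameter Realization Gap]
\label{thm:multi}
For each $n\ge2$ there is $c_n>0$ such that, over any field and for every $N\ge2$, some $M\in\cM_n(N)$ satisfies
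\[
\big\|\tfrac12\beta^M-\beta^{M'}\big\|_1\ge\frac{c_nN}{(\log N)^{23}}\qquad\text{for every persistence module }M'.
\]
Consequently, $c_nN/(\log N)^{23}\le\Gamma_{n,p}(N)\le N$ for $1\le p\le\infty$. For $p<\infty$, we also have $\Gamma_{n,p}(N)=o(N)$.
\end{theorem}

\begin{remark}
The sample in Theorem \ref{thm:multi} consists of $M$ and the zero module. The competitor $M'$ may have any number of generators and may be defined over a different field. The last assertion shows that, for finite $p$, the denominator cannot be replaced by a constant.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The same FDA procedures apply to rank functions in any number of parameters, but their output does not admit the same interpretation. In one parameter, a sample mean or cluster centroid can always be replaced by a barcode, at a cost of order $\sqrt{\log N}$. In two parameters, a mean can prescribe ranks that no module comes close to having. This does not affect the use of rank invariants as features for classification. It does limit the reading of their mean as a typical module.

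Several questions remain. We have not optimized the exponent $23$ or the growth of $C_p$, and we do not know the rate at which $\Gamma_{2,p}(N)/N$ tends to zero. Theorem \ref{thm:multi} is also a worst-case statement. It would be useful to know how large the gap can be for the degree--Rips and height--Rips bifiltrations of three-dimensional point clouds used by \citet{Wang}.

\begin{thebibliography}{99}

\bibitem[Aistleitner et~al.(2018)]{ABN}
Aistleitner, C., Bilyk, D., and Nikolov, A. (2018). Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods}. Springer. arXiv:1703.06127.

\bibitem[Barlow et~al.(1972)]{Barlow}
Barlow, R.~E., Bartholomew, D.~J., Bremner, J.~M., and Brunk, H.~D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.

\bibitem[Bauer et~al.(2024)]{BBG}
Bauer, T., Blachar, G., and Greenfeld, B. (2024). Rank-stability of polynomial equations. arXiv:2401.04676.

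\bibitem[Burkholder(1988)]{Burkholder}
Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94.

\bibitem[Carlsson and Zomorodian(2009)]{CZ}
Carlsson, G. and Zomorodian, A. (2009). The theory of multidimensional persistence. \emph{Discrete \& Computational Geometry}, 42(1):71--93.

\bibitem[Chao et~al.(2017)]{CRSV}
Chao, R., Reichardt, B.~W., Sutherland, C., and Vidick, T. (2017). Overlapping qubits. In \emph{Innovations in Theoretical Computer Science}.

\bibitem[Chapman et~al.(2023)]{CVY}
Chapman, M., Vidick, T., and Yuen, H. (2023). Efficiently stable presentations from error-correcting codes. arXiv:2311.04681.

\bibitem[Chen(1980)]{Chen}
Chen, W.~W.~L. (1980). On irregularities of distribution. \emph{Mathematika}, 27:153--170.

\bibitem[Cohen and Moshkovitz(2023)]{CM}
Cohen, A. and Moshkovitz, G. (2023). Partition and analytic rank are equivalent over large fields. \emph{Duke Mathematical Journal}, 172.

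\bibitem[Crawley-Boevey(2015)]{CB}
Crawley-Boevey, W. (2015). Decomposition of pointwise finite-dimensional persistence modules. \emph{Journal of Algebra and Its Applications}, 14(5):1550066.

\bibitem[Davenport(1956)]{Davenport}
Davenport, H. (1956). Note on irregularities of distribution. \emph{Mathematika}, 3:131--135.

\bibitem[Divol and Lacombe(2021)]{DL}
Divol, V. and Lacombe, T. (2021). Estimation and quantization of expected persistence diagrams. In \emph{International Conference on Machine Learning}.

\bibitem[Doerr et~al.(2006)]{Doerr}
Doerr, B., Friedrich, T., Klein, C., and Osbild, R. (2006). Unbiased matrix rounding. In \emph{Scandinavian Workshop on Algorithm Theory}.

\bibitem[Elek and Grabowski(2017)]{EG}
Elek, G. and Grabowski, {\L}. (2017). Almost commuting matrices with respect to the rank metric. arXiv:1708.05338.

\bibitem[Flanders(1962)]{Flanders}
Flanders, H. (1962). On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society}, 37:10--16.

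\bibitem[Fliess(1974)]{Fliess}
Fliess, M. (1974). Matrices de Hankel. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 53:197--222.

\bibitem[Franks et~al.(2023)]{FSG}
Franks, C., Soma, T., and Goemans, M.~X. (2023). Shrunk subspaces via operator Sinkhorn iteration. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Gowers and Hatami(2017)]{GH}
Gowers, W.~T. and Hatami, O. (2017). Inverse and stability theorems for approximate representations of finite groups. \emph{Sbornik: Mathematics}, 208(12):1784--1817.

\bibitem[Hal\'asz(1981)]{Halasz}
Hal\'asz, G. (1981). On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, volume~2, pages 79--94. Academic Press.

\bibitem[Maga(2026)]{Maga}
Maga, B. (2026). The planar Gates of Hell problem via recursive matrix sparsification. arXiv:2612.02393.

\bibitem[Mileyko et~al.(2011)]{Mileyko}
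Mileyko, Y., Mukherjee, S., and Harer, J. (2011). Probability measures on the space of persistence diagrams. \emph{Inverse Problems}, 27(12):124007.

\bibitem[Robins and Turner(2016)]{RT}
Robins, V. and Turner, K. (2016). Principal component analysis of persistent homology rank functions with case studies of spatial point patterns, sphere packing and colloids. \emph{Physica D}, 334:99--117.

\bibitem[Roth(1954)]{Roth}
Roth, K.~F. (1954). On irregularities of distribution. \emph{Mathematika}, 1:73--79.

\bibitem[Schmidt(1972)]{Schmidt}
Schmidt, W.~M. (1972). Irregularities of distribution, VII. \emph{Acta Arithmetica}, 21:45--50.

\bibitem[Schrijver(2003)]{Schrijver}
Schrijver, A. (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

\bibitem[Turner et~al.(2014)]{Turner}
Turner, K., Mileyko, Y., Mukherjee, S., and Harer, J. (2014). Fr\'echet means for distributions of persistence diagrams. \emph{Discrete \& Computational Geometry}, 52(1):44--70.

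\bibitem[Wang et~al.(2023)]{Wang}
Wang, Q., Garc\'ia-Redondo, I., Faug\`ere, P., Henselman-Petrusek, G., and Monod, A. (2023). Stability for inference with persistent homology rank functions. arXiv:2307.02904.

\bibitem[Wei(2026)]{Wei}
Wei, Z. (2026). Tight bounds for Tusn\'ady's problem in the plane. arXiv:2610.08130.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:planar}}

We may assume $p\ge2$. Put
\[
q:=\lceil4^p\rceil,\qquad J:=\lceil\log_4(2N)\rceil,\qquad L:=q^J.
\]
Give $\T:=\{-L,\dots,L\}$ the uniform probability measure. In this subsection, $\|\cdot\|$ denotes the norm of $L^p(\T)$.

A \emph{profile} is an odd nondecreasing function $f:\T\to\R$. It is determined by its increments $\Delta f(t):=f(t)-f(t-1)\ge0$ for $1\le t\le L$. Let $P_f$ be the operator that averages over the level sets of $f$. It is a conditional expectation, and so a contraction for $\|\cdot\|$. For profiles $f$ and $g$,
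\begin{equation}
\label{eq:nested}
\text{if $\Delta g$ vanishes wherever $\Delta f$ does, then }P_gP_f=P_fP_g=P_g .
\end{equation}

The first lemma transfers mass between two profiles so as to approximate a desired correction $h$.

\begin{lemma}
\label{lem:transfer}
Let $u,v$ be profiles and let $h$ be an odd function. There are odd functions $e,r^+,r^-$ such that $u+e$ and $v-e$ are profiles, $\|e\|\le\|h\|$, and
\[
e-h=r^++r^-,\qquad|r^\pm|\le|e-h|,\qquad P_{u+e}\,r^+=P_{v-e}\,r^-=0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closed convex set of odd functions $e$ with $-\Delta u\le\Delta e\le\Delta v$. It contains $0$. Let $e$ be the point of $\mathcal K$ nearest to $h$ in $L^2(\T)$, so that
\begin{equation}
\label{eq:variational}
\langle e-h,\,e'-e\rangle\ge0\qquad\text{for all }e'\in\mathcal K.
\end{equation}
For small $\epsilon>0$, the odd map $z\mapsto z-\epsilon|z|^{p-2}z$ has derivative in $[0,1]$ on $[\min e,\max e]$. Composing $e$ with it multiplies each increment by a number in $[0,1]$, and so gives an element of $\mathcal K$. Now \eqref{eq:variational} and H\"older's inequality give
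\[
\|e\|^p\le\langle h,|e|^{p-2}e\rangle\le\|h\|\,\|e\|^{p-1}.
\]

For $1\le t\le L+1$, let $R(t):=\sum_{t'=t}^L(e-h)(t')$, so that $R(L+1)=0$. If $\Delta(u+e)(t)>0$, we can decrease the single increment $\Delta e(t)$ slightly and remain in $\mathcal K$. By \eqref{eq:variational}, this forces $R(t)\le0$. Likewise, $\Delta(v-e)(t)>0$ forces $R(t)\ge0$. For $1\le t\le L$, set
\[
r^+(t):=\max(R(t),0)-\max(R(t+1),0),\qquad r^-(t):=\min(R(t),0)-\min(R(t+1),0),
\]
and extend these to odd functions. Then $r^++r^-=e-h$ and $|r^\pm|\le|e-h|$.

A level set on which $u+e$ is positive has the form $\{t,\dots,t'-1\}$, where $u+e$ jumps at $t$, and either jumps at $t'$ or $t'=L+1$. Hence $R(t)\le0$ and $R(t')\le0$, and the sum of $r^+$ over this set telescopes to zero. By oddness, the sum of $r^+$ also vanishes on the negative level sets and on the zero level set. The argument for $r^-$ is the same.
\end{proof}

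The second lemma is one round of the construction. For $1\le a\le q$, put $w_a:=(q+1-2a)/(2q)$. Note that $|w_a|\le w_1=-w_q<\frac12$.

\begin{lemma}
\label{lem:split}
Let $m_1,\dots,m_q$ be profiles with sum $m$, let $f$ be an integer-valued profile, and put $s:=f-m$. There are random integer-valued profiles $f_1,\dots,f_q$ with sum $f$, and deterministic functions $\rho^+,\rho^-$, such that the errors $s_a:=f_a-m_a$ satisfy:
\begin{enumerate}
\item[(a)] $\big(\frac1q\sum_a\|s_a\|^p\big)^{1/p}\le\frac12\|s\|+1$ almost surely;
\item[(b)] $\E\sum_aw_as_a=\rho^++\rho^-$ and $\|\rho^\pm\|\le\|s\|$;
\item[(c)] $P_{f_1}\rho^+=P_{f_q}\rho^-=0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Splitting.} Define $\gamma:[0,\infty)\to\R^q$ by $\gamma(m(t)):=(m_a(t))_a$ for $0\le t\le L$. Interpolate linearly between these values, and beyond $m(L)$ add the excess to the first coordinate. Each $\gamma_a$ is nondecreasing, and $\sum_a\gamma_a(z)=z$. Define profiles by $u_a(t):=\gamma_a(f(t))$ for $t\ge0$. They sum to $f$. At each $t$, the differences $u_a-m_a$ have a common sign, so $\sum_a|u_a-m_a|=|s|$.

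\emph{Correcting.} Let $h:=-\frac1{2w_1}\sum_aw_a(u_a-m_a)$, so that $|h|\le\frac12|s|$. Apply Lemma \ref{lem:transfer} to $u_1$, $u_q$, and $h$. Put $v_1:=u_1+e$, $v_q:=u_q-e$, and $v_a:=u_a$ otherwise. With $\rho^\pm:=2w_1r^\pm$, we have
\[
\sum_aw_a(v_a-m_a)=2w_1(e-h)=\rho^++\rho^-,\qquad\|\rho^\pm\|\le2\|h\|\le\|s\|,
\]
and $P_{v_1}\rho^+=P_{v_q}\rho^-=0$. Also $\sum_a|v_a-m_a|\le|s|+2|e|$. Since $q\ge4^p$,
\begin{equation}
\label{eq:contract}
\frac1q\sum_a\|v_a-m_a\|^p\le\frac1q\Big\|\sum_a|v_a-m_a|\Big\|^p\le\frac{(2\|s\|)^p}q\le\Big(\frac{\|s\|}2\Big)^p .
\end{equation}

\emph{Rounding.} Consider the polytope of nonnegative $q\times L$ arrays $(x_{at})$ satisfying
\[
\sum_ax_{at}=\Delta f(t),\qquad\lfloor v_a(t)\rfloor\le\sum_{t'\le t}x_{at'}\le\lceil v_a(t)\rceil .
\]
The index sets in each of these two groups of constraints form a laminar family: any two are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular \citep[Theorem 41.11]{Schrijver}, so the polytope has integer vertices. It contains the array $(\Delta v_a(t))$. Choose a random vertex with this mean, and take its rows as the increments of $f_1,\dots,f_q$.

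Then $|f_a-v_a|\le1$, which with \eqref{eq:contract} gives (a). Also $\E f_a=v_a$, which gives (b). Finally, $\Delta f_a$ is nonnegative with mean $\Delta v_a$, so it vanishes almost surely wherever $\Delta v_a$ does. Thus (c) follows from \eqref{eq:nested}.
\end{proof}

We also use the square function inequality of \citet{Burkholder}. Together with Minkowski's inequality, it states that martingale differences $\xi_j$ satisfy, for $p\ge2$,
\begin{equation}
\label{eq:burkholder}
\Big\|\sum_j\xi_j\Big\|_{L^p}\le(p-1)\Big(\sum_j\|\xi_j\|_{L^p}^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
\emph{Step 1: The construction.} Move the mass of $\mu$ to the grid points $\big(\frac{i-1}L,\frac{t-1}L\big)$, $1\le i,t\le L$, changing each coordinate by at most $1/L$. Since $L\ge(2N)^p$, this changes $F_\mu$ by at most $N(2/L)^{1/p}\le1$ in $L^p$. So we may assume that $\mu$ consists of masses $\mu_{it}$ at these points.

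Arrange the columns $1,\dots,L$, in order, as the leaves of a $q$-ary tree of depth $J$, and identify each node $I$ with its interval of columns. Let $m_I$ be the profile with increments $\Delta m_I(t)=\sum_{i\in I}\mu_{it}$. At the root, let $f_I$ be $m_I$ rounded toward zero. Given $f_I$, obtain the integer profiles of the children of $I$ from Lemma \ref{lem:split}, using fresh randomness. Let $\nu$ have $\Delta f_{\{i\}}(t)$ points at the grid point $(i,t)$. The total number of points is $\lfloor\mu([0,1]^2)\rfloor$.

Write
\[
s_I:=f_I-m_I,\qquad z_I:=\tfrac12s_I+\sum_{I'<I}s_{I'},
\]
where the sum is over nodes of the same depth to the left of $I$. On the grid cell with lower left corner $(i,t)$, the function $F_\nu-F_\mu$ equals $(z_{\{i\}}+\frac12s_{\{i\}})(t)$. If $I^1,\dots,I^q$ are the children of $I$, then
\begin{equation}
\label{eq:increment}
z_{I^a}-z_I=\frac12\sum_{a'<a}s_{I^{a'}}-\frac12\sum_{a'>a}s_{I^{a'}},
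\qquad
\frac1q\sum_a(z_{I^a}-z_I)=\sum_aw_as_{I^a}.
\end{equation}

\emph{Step 2: A random column.} Let $I_0\supset\dots\supset I_J$ be the path to a uniformly random leaf, chosen independently of the construction. Let $\cF_j$ be generated by $I_j$ and all profiles of depth at most $j$. Put $Z_j:=z_{I_j}$, and write $\tn g:=(\E\|g\|^p)^{1/p}$ for a random function $g$ on $\T$.

We have $\tn{s_{I_0}}\le1$, and Lemma \ref{lem:split}(a) gives $\tn{s_{I_{j+1}}}\le\frac12\tn{s_{I_j}}+1$. By \eqref{eq:increment}, $\|Z_{j+1}-Z_j\|\le\frac q2\big(\frac1q\sum_a\|s_{I_j^a}\|^p\big)^{1/p}$. Therefore
\begin{equation}
\label{eq:bounded}
\tn{s_{I_j}}\le2,\qquad\tn{Z_{j+1}-Z_j}\le q .
\end{equation}
By Lemma \ref{lem:split}(b) and \eqref{eq:increment}, the bias of the $j$th round is
\[
\rho_j:=\E[Z_{j+1}-Z_j\mid\cF_j]=\rho_j^++\rho_j^-,
\]
where $\rho_j^\pm$ are the functions given by the lemma at the node $I_j$.

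\emph{Step 3: Decomposing the error.} Let $P_j:=P_{f_{I_j}}$, $P_{-1}:=1$, and $Q_j:=P_{j-1}-P_j$. By \eqref{eq:nested}, the $P_j$ are conditional expectations on successively coarser partitions of $\T$. Define
\[
\eta_j:=\begin{cases}q\rho_j^+&\text{if $I_{j+1}$ is the first child of $I_j$},\\ q\rho_j^-&\text{if $I_{j+1}$ is the last child of $I_j$},\\0&\text{otherwise.}\end{cases}
\]
Then $\E[\eta_j\mid\cF_j]=\rho_j$ and $\tn{\eta_j}\le2q$. Lemma \ref{lem:split}(c) gives $P_{j+1}\eta_j=0$, and hence $P_j\eta_j=Q_{j+1}\eta_j$. Since $P_j$ is $\cF_j$-measurable, the $\cF_{j+1}$-measurable function
\[
\xi_j:=Z_{j+1}-Z_j-P_j\eta_j-(1-P_j)\rho_j
\]
satisfies $\E[\xi_j\mid\cF_j]=0$. By \eqref{eq:bounded}, $\tn{\xi_j}\le5q$.

The integer profiles of the children of $I_j$ are fixed by $P_j$. It follows that $(1-P_j)\rho_j=-(1-P_j)g_j$, where $g_j:=\sum_aw_am_{I_j^a}$. Summing over $j$ and using $1-P_j=Q_0+\dots+Q_j$, we obtain
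\begin{equation}
\label{eq:decomposition}
Z_J=Z_0+\sum_{j=0}^{J-1}\xi_j+\sum_{i=0}^JQ_i\Big(\eta_{i-1}-\sum_{j=i}^{J-1}g_j\Big),\qquad\eta_{-1}:=0 .
\end{equation}

\emph{Step 4: The terms $Q_ig_j$.} Fix $i\le j$ and condition on $\cF_i$. Let $t$ be uniform in $\T$, and let $t'$ be uniform in the level set of $f_{I_i}$ containing $t$. Then $t'$ is also uniform in $\T$. By Jensen's inequality and $|w_a|\le\frac12$,
\[
\|(1-P_i)g_j\|^p\le\E_{t,t'}|g_j(t)-g_j(t')|^p\le2^{-p}\,\E_{t,t'}|m_{I_j}(t)-m_{I_j}(t')|^p .
\]
The node $I_j$ is uniform among the $q^{j-i}$ descendants $I$ of $I_i$ at depth $j$. Their differences $m_I(t)-m_I(t')$ have a common sign, and their sum is
\[
m_{I_i}(t)-m_{I_i}(t')=s_{I_i}(t')-s_{I_i}(t).
\]
The sum of the $p$th powers of their absolute values is thus at most $|s_{I_i}(t')-s_{I_i}(t)|^p$. Hence
\[
\E\big[\|(1-P_i)g_j\|^p\mid\cF_i\big]\le q^{-(j-i)}\|s_{I_i}\|^p.
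\]
As $Q_i=P_{i-1}(1-P_i)$, we get $\tn{Q_ig_j}\le2\cdot4^{-(j-i)}$. Each term of the sum over $i$ in \eqref{eq:decomposition} therefore has norm at most $2q+3$.

\emph{Step 5: Two martingales.} Work on the product of the probability space with $\T$, whose $L^p$ norm is $\tn\cdot$. The $\xi_j$ are martingale differences for the filtration generated by $\cF_j$ and the coordinate $t\in\T$. The operator $P_i$ is conditional expectation given the whole construction, the whole path, and the value $f_{I_i}(t)$. These $\sigma$-algebras decrease with $i$. So the terms of the sum over $i$ in \eqref{eq:decomposition}, read in reverse order, are also martingale differences. Applying \eqref{eq:burkholder} to both sums gives
\[
\tn{Z_J}\le1+(p-1)(7q+3)\sqrt{J+1}.
\]
Since all functions involved are odd,
\[
\E\|F_\nu-F_\mu\|_{L^p([0,1]^2)}^p=\frac{2L+1}{2L}\,\tn{Z_J+\tfrac12s_{I_J}}^p.
\]
Some outcome therefore has error $O(pq\sqrt J)=O(p\,4^p\sqrt{\log N})$.
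\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
\emph{Upper bound.} Given a sample of size $m$, let $\mu$ place mass $1/m$ at $(b,1-d)$ for each bar $[b,d)$ in the sample. Then $\mu$ has mass at most $N$, and $\bar\beta(x,y)=F_\mu(x,1-y)$ almost everywhere on $\Omega_1$. Take $\nu$ from Proposition \ref{prop:planar}. Let $M$ have one bar $[u,1-v)$ for each point $(u,v)$ of $\nu$ with $u<1-v$. The other points do not contribute to $F_\nu(x,1-y)$ when $x<y$. So $M\in\cM_1(N)$ and $\beta^M(x,y)=F_\nu(x,1-y)$ almost everywhere on $\Omega_1$, which proves the bound.

\emph{Lower bound.} It suffices to take $p=1$. The theorem of \citet{Halasz} states that any sum $\nu$ of $\ell\ge2$ unit point masses in $[0,1]^2$ satisfies
\[
\iint|F_\nu(x,y)-\ell xy|\,dx\,dy\ge c_0\sqrt{\log\ell}
\]
for an absolute constant $c_0>0$.

Let $N\ge16$. Let $\beta^*$ be the expected rank function of $N$ copies of $[b,d)$, where $(b,d)$ is uniform on $(0,\frac12)\times(\frac12,1)$. It is a uniform limit of sample means from $\cM_1(N)$, and $\beta^*(x,y)=4Nx(1-y)$ for $x<\frac12<y$. Given any module $M$, put $H:=\beta^M-\beta^*$ and $\epsilon:=\|H\|_1$.

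Choose $x_0,x_1,y_1,y_0$ independently and uniformly from $(0,\frac18)$, $(\frac38,\frac12)$, $(\frac12,\frac58)$, and $(\frac78,1)$, respectively. The rectangle $B:=[x_0,x_1]\times[y_1,y_0]$ has area $|B|\ge\frac1{16}$. On it, define
\[
G(x,y):=H(x,y)-H(x_0,y)-H(x,y_0)+H(x_0,y_0).
\]
The expectation of $\int_B|G|+|G(x_1,y_1)|$ is at most $C\epsilon$ for an absolute constant $C$. Fix a choice for which this bound holds.

Let $\ell$ be the number of bars of $M$ containing $x_1$ and $y_1$ but neither $x_0$ nor $y_0$. Their pairs of endpoints give $\ell$ points of $B$. Almost everywhere, $G(x,y)$ is the number of these points in $[x_0,x]\times[y,y_0]$, minus $4N(x-x_0)(y_0-y)$. Moreover, $G(x_1,y_1)=\ell-4N|B|$.

If $\ell<N/8$, then $C\epsilon\ge N/8$. Otherwise, replace the density $4N$ by $\ell/|B|$. This changes $G$ by at most $|G(x_1,y_1)|$ pointwise. Rescaling $B$ to the unit square and applying Hal\'asz's theorem gives $C\epsilon\ge\frac{c_0}{16}\sqrt{\log(N/8)}$.

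Finally, half the rank function of $[0,1)$ is at distance at least $\frac14$ from every integer-valued function. This covers $N<16$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:halving}}

Extending scalars does not change the dimensions in the proposition, so we assume in this subsection that $\F$ is infinite. A \emph{factor of size $\ell$} on a finite-dimensional space $V$ is a subalgebra of $\End(V)$ that contains the identity and is isomorphic to the algebra of $\ell\times\ell$ matrices. Modules over such an algebra are semisimple, have dimension divisible by $\ell$, and are determined up to isomorphism by their dimension. The product of two commuting factors is a factor, and their sizes multiply. We write $\cB'$ for the commutant of $\cB$, and $[a,b]:=ab-ba$.

Two facts will be used without further comment. First, an operator mapping a subspace $U$ into a subspace $W$ has rank at most $\codim U+\dim W$. Second, a rank bound that holds throughout a linear or bilinear family of operators persists under extension of scalars, because the relevant minors vanish as polynomials.

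\begin{lemma}
\label{lem:commutant}
Let $A\in\End(V)$ and $r\ge0$.
\begin{enumerate}
\item[(a)] If $\cB$ is a factor and $\rank[A,b]\le r$ for all $b\in\cB$, then $\rank(A-A_1)\le2r$ for some $A_1\in\cB'$.
\item[(b)] If $\cB_1,\cB_2$ are commuting factors and $\rank[A,b]\le r$ for all $b\in\cB_1\cup\cB_2$, then $\rank[A,b]\le24r$ for all $b$ in the factor $\cB_1\cB_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The commutators $[A,b]$ form a linear space. Let $S$ be an element of maximal rank $\rho\le r$, and put $U:=\ker S$ and $W:=\im S$. Every element $S_1$ of the space maps $U$ into $W$ \citep{Flanders}. Indeed, choose bases of the source and target in which $S=\mathrm{diag}(1_\rho,0)$. For $i,j>\rho$, the minor of $S+tS_1$ on rows $1,\dots,\rho,i$ and columns $1,\dots,\rho,j$ vanishes for all $t$, and its coefficient of $t$ is $(S_1)_{ij}$.

Let $W_\circ:=\{w:\cB w\subset W\}$, a submodule contained in $W$. Consider the map
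\[
\cB U\to V/W_\circ,\qquad\sum_ib_iu_i\mapsto\sum_ib_iAu_i+W_\circ .
\]
It is well defined: if $\sum_ib_iu_i=0$, then for every $b\in\cB$,
\[
\sum_ibb_iAu_i\equiv A\sum_ibb_iu_i=0\pmod W.
\]
It is also $\cB$-linear. By semisimplicity, it extends and lifts to a $\cB$-linear map $A_1:V\to V$. Then $(A-A_1)U\subset W$, so $\rank(A-A_1)\le2r$.

(b) By (a), there is $A_1\in\cB_1'$ with $\rank(A-A_1)\le2r$. Then $\rank[A_1,b]\le5r$ for $b\in\cB_2$. Write $V=\F^\ell\otimes V_1$, with $\cB_1$ acting on the first tensor factor. Both $A_1$ and $\cB_2$ lie in $\cB_1'=1\otimes\End(V_1)$, where ranks on $V$ are $\ell$ times ranks on $V_1$. Applying (a) on $V_1$ gives an operator $A_2$ commuting with both factors, with $\rank(A_1-A_2)\le10r$. So $\rank(A-A_2)\le12r$, and the claim follows.
\end{proof}

\begin{lemma}[Merging Two Factors]
\label{lem:merge}
Let $\cA,\cB$ be factors on $V$, and let $\ell$ be the product of their sizes. Suppose that $\rank[a,b]\le r$ for all $a\in\cA$ and $b\in\cB$.
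\begin{enumerate}
\item[(a)] The dimension of $V$ is within $8r$ of a multiple of $\ell$.
\item[(b)] If $\ell$ divides $\dim V$, then after an extension of scalars there is a unital algebra homomorphism $\cA\to\cB'$, $a\mapsto\tilde a$, with $\rank(a-\tilde a)\le68r$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: A linear map into the commutant.} Let $e_1=1,e_2,\dots,e_m$ be a basis of $\cA$. Extend scalars to the rational function field $\K:=\F(t_1,\dots,t_m)$, keeping the names $V$, $\cA$, and $\cB$. By Lemma \ref{lem:commutant}(a), there is $A_1\in\cB'$ such that
\[
S:=\sum_it_ie_i-A_1
\]
has rank at most $2r$. Put $U_0:=\ker S$ and $W_0:=\im S$.

Let $\partial_i=\partial/\partial t_i$ act entrywise, in a basis of $V$ defined over $\F$. Since $\cB$ is spanned by constant matrices, $\partial_iA_1\in\cB'$. If $Su=0$, then $(\partial_iS)u=-S\,\partial_iu$. So $\partial_iS=e_i-\partial_iA_1$ maps $U_0$ into $W_0$. Define a $\K$-linear map $\phi:\cA\to\cB'$ by $\phi(1):=1$ and $\phi(e_i):=\partial_iA_1$ for $i\ge2$. Then
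\begin{equation}
\label{eq:compression}
(a-\phi(a))U_0\subset W_0\quad\text{for all }a\in\cA,\qquad\codim U_0+\dim W_0\le4r .
\end{equation}
The map $\phi$ need not be multiplicative. We next build a representation from it.

\emph{Step 2: A family of $\cA$-modules.} For subspaces $U,W\subset V$, let $X(U,W)\subset\Hom_\K(\cA,V/W)$ be the span of the maps
\[
a\mapsto\phi(aa_1)u+W,\qquad a_1\in\cA,\ u\in U .
\]
It is a left $\cA$-module under $(a_2f)(a):=f(aa_2)$. Define $\iota:U\to X(U,W)$ by $(\iota u)(a):=\phi(a)u+W$, and define $\pi:X(U,W)\to V/W$ by $\pi f:=f(1)$. Then
\begin{equation}
\label{eq:realization}
\pi(a\,\iota u)=\phi(a)u+W .
\end{equation}
Put $\kappa(U,W):=\codim U+\dim W$. For $a=1$, \eqref{eq:realization} says that the natural map $U\to V/W$ factors through $X(U,W)$. Hence
\begin{equation}
\label{eq:lower}
\dim X(U,W)\ge\dim V-\kappa(U,W).
\end{equation}
On the other hand, by \eqref{eq:compression}, every element of $X(U_0,W_0)$ has the form $a\mapsto av+W_0$ for some $v\in V$. So $\dim X(U_0,W_0)\le\dim V$.

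\emph{Step 3: A $\cB$-invariant choice.} Consider
\[
\Phi(U,W):=\dim X(U,W)+2\kappa(U,W).
\]
Let $\Sigma(U,W)$ be the preimage of $X(U,W)$ in $\Hom_\K(\cA,V)$. Then
\begin{align*}
\Sigma(U_1+U_2,W_1+W_2)&=\Sigma(U_1,W_1)+\Sigma(U_2,W_2),\\
\Sigma(U_1\cap U_2,W_1\cap W_2)&\subset\Sigma(U_1,W_1)\cap\Sigma(U_2,W_2).
\end{align*}
Since $\Phi-\dim\Sigma$ is an affine function of $\dim U$ and $\dim W$, it follows that
\[
\Phi(U_1+U_2,W_1+W_2)+\Phi(U_1\cap U_2,W_1\cap W_2)\le\Phi(U_1,W_1)+\Phi(U_2,W_2).
\]
The minimizers of $\Phi$ are therefore closed under sums. Let $(U,W)$ be the largest one, and write $X$ and $\kappa$ for $X(U,W)$ and $\kappa(U,W)$.

An invertible $b\in\cB$ commutes with every $\phi(a)$, so $\Phi(bU,bW)=\Phi(U,W)$. By maximality, $bU\subset U$ and $bW\subset W$. The invertible elements span $\cB$, so $U$ and $W$ are $\cB$-submodules. Thus $\cB$ acts on $X$ by $(bf)(a):=b\,f(a)$. This action commutes with that of $\cA$, and $\iota$ and $\pi$ are $\cB$-linear. In particular, $X$ is a module over $\cA\otimes\cB$, and $\ell$ divides $\dim X$.

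By minimality, $\dim X+2\kappa\le\Phi(U_0,W_0)\le\dim V+8r$. With \eqref{eq:lower}, this gives
\[
\kappa\le8r,\qquad|\dim X-\dim V|\le8r,
\]
which proves (a).

\emph{Step 4: Returning to $V$.} Suppose that $\ell$ divides $\dim V$, and let $Y$ be an $\cA\otimes\cB$-module of dimension $\dim V$. Write $a_Y$ for the action of $a$ on $Y$. One of $X$ and $Y$ is a direct summand of the other. So there are module maps $X\to Y\to X$ whose composite differs from the identity by rank at most $8r$.

Extend $\iota$ to a $\cB$-linear map $V\to X$, and lift $\pi$ to a $\cB$-linear map $X\to V$. Composing gives $\cB$-linear maps $\sigma:V\to Y$ and $\tau:Y\to V$. By \eqref{eq:realization},
\[
\rank(\tau a_Y\sigma-\phi(a))\le\kappa+8r\le16r\qquad\text{for all }a\in\cA.
\]
Taking $a=1$ shows that $\dim\ker\sigma\le16r$. Map $\ker\sigma$ isomorphically, as a $\cB$-module, onto a complementary submodule of $\im\sigma$. This modifies $\sigma$ to a $\cB$-linear isomorphism $T:V\to Y$ with $\rank(T-\sigma)\le16r$. Then
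\[
\rank(\tau-T^{-1})=\rank(\tau T-1)\le32r.
\]
Set $\tilde a:=T^{-1}a_YT\in\cB'$. We have
\[
\tilde a-a=(T^{-1}-\tau)a_YT+\tau a_Y(T-\sigma)+(\tau a_Y\sigma-\phi(a))+(\phi(a)-a).
\]
The four terms have ranks at most $32r$, $16r$, $16r$, and $4r$, which proves (b).
\end{proof}

\begin{lemma}
\label{lem:many}
Let $k\ge2$, and let $\cA_1,\dots,\cA_k$ be factors of size $2$ on a space of dimension $D=2^{k-1}$. If $\rank[a,b]\le r$ whenever $a\in\cA_i$, $b\in\cA_j$, and $i\ne j$, then $r\ge D/(8k^{18})$.
\end{lemma}

\begin{proof}
Suppose we have more than two factors, whose sizes multiply to $2^k$, and commutators between different factors have rank at most $\rho$. Group the factors in pairs, leaving one alone if necessary. The product of the sizes in each pair divides $D$. By Lemma \ref{lem:merge}(b), extending scalars as needed, we can modify one member of each pair so that it commutes with the other. Commutators between different factors now have rank at most $\rho+4\cdot68\rho=273\rho$.

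Replace each pair by its product. Applying Lemma \ref{lem:commutant}(b) once in each argument, commutators between the resulting factors have rank at most $24^2\cdot273\rho\le2^{18}\rho$.

After $\lceil\log_2k\rceil-1$ such rounds, two factors remain. Their sizes multiply to $2D$, and their commutators have rank at most $k^{18}r$. By Lemma \ref{lem:merge}(a), $D$ is within $8k^{18}r$ of a multiple of $2D$. Hence $8k^{18}r\ge D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:halving}]
All implied constants in this proof are absolute. Adding a dimension to a subspace, or removing one, changes its intersection with any other subspace by at most one dimension. We make $O(\delta)$ such changes to each $X_i$.

First arrange that $\dim V=D$, by enlarging $V$ or by intersecting everything with a subspace of dimension $D$. Next, shrink the members of each triple until they have dimension at most $D/2$ and intersect pairwise in zero. Finally, enlarge them one vector at a time to dimension $D/2$, keeping these intersections zero. This is possible: if $X,Y,Z$ is a triple and $\dim X<D/2$, then $X+Y$ and $X+Z$ are proper subspaces, so some vector lies in neither.

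Each triple $X,Y,Z$ now consists of pairwise complementary subspaces, and members of different triples meet in dimension at least $D/4-O(\delta)$. Since $Z$ is the graph of an isomorphism $X\to Y$, we can identify $V$ with $\F^2\otimes X$ so that the triple comes from the lines spanned by $(1,0)$, $(0,1)$, and $(1,1)$. This defines a factor $\End(\F^2)\otimes1$ of size $2$. In terms of matrix units, it is spanned by the identity and the idempotents
\[
e_{11},\qquad e_{11}-e_{12},\qquad e_{11}+e_{21}.
\]
The image and kernel of each of these idempotents belong to the triple.

Take two such idempotents from different triples. Their four common eigenspaces are independent, and each has dimension at least $D/4-O(\delta)$. Their commutator vanishes on the sum of these spaces, and so has rank $O(\delta)$. By bilinearity, all commutators between different factors have rank $O(\delta)$. Lemma \ref{lem:many} completes the proof.
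\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}

\begin{proof}
For $N<12$, take the module equal to $\F$ on $[0,1)^n$, with identity maps, and use that ranks are integers. For $N\ge12$, let $k\ge2$ be the largest integer with $3k2^{k-1}\le N$. Then $k\le\log_2N$ and $D=2^{k-1}\ge N/(6k+6)$.

\emph{Step 1: The module.} Let $h:=1/(15k)$ and $\mathbf 1:=(1,\dots,1)$. For $1\le i\le3k$, put
\[
a_i:=\big(h(i-1),\,h(3k-i),\,0,\dots,0\big)\in\R^n .
\]
With $E$ and $\Lambda_i$ as in \eqref{eq:config}, define
\[
U(x):=\sum_{i:\ a_i\preceq x}\Lambda_i,\qquad W(x):=\bigcap_{j:\ x\prec\mathbf 1-a_j}\Lambda_j,\qquad M(x):=\frac{U(x)+W(x)}{W(x)} .
\]
Here $\prec$ means strict inequality in every coordinate, and an empty intersection is $E$. Both $U$ and $W$ increase with $x$, so the identity of $E$ induces the structure maps of a module $M$, with
\[
\beta^M(x,y)=\dim U(x)-\dim(U(x)\cap W(y)).
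\]
This module vanishes outside $[0,1)^n$ and is constant on the half-open cells of a finite grid, so it is finitely presented. It is generated by bases of the $\Lambda_i$ placed at the $a_i$, which have $3kD\le N$ elements in total. Thus $M\in\cM_n(N)$.

Consider the boxes
\[
B_0:=(\tfrac15,\tfrac25)^n,\qquad B_i:=a_i+(0,h)^2\times(0,\tfrac15)^{n-2}\subset(0,\tfrac15)^n\quad(1\le i\le3k),
\]
and their reflections $B_j^*:=\mathbf 1-B_j$. We have $U=E$ on $B_0$ and $W=0$ on $B_0^*$. For $i,j\ge1$, we have $U=\Lambda_i$ on $B_i$ and $W=\Lambda_j$ on $B_j^*$. So $\frac12\beta^M$ is constant on each $B_i\times B_j^*$, with value
\begin{equation}
\label{eq:values}
\begin{cases}
D&\text{if }i=j=0,\\
D/2&\text{if exactly one of $i,j$ is }0,\\
D/2-\frac12\dim(\Lambda_i\cap\Lambda_j)&\text{if }i,j\ge1 .
\end{cases}
\end{equation}

\emph{Step 2: Extracting a configuration.} Let $M'$ be any module, and put $\epsilon:=\|\frac12\beta^M-\beta^{M'}\|_1$. The sets $B_i\times B_j^*$ are disjoint subsets of $\Omega_n$, each of volume at least $5^{-2n}(3k)^{-4}$. Choose $x_i\in B_i$ and $y_j\in B_j^*$ independently and uniformly. The expected sum of the errors $|\frac12\beta^M-\beta^{M'}|(x_i,y_j)$ is at most
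\[
\delta:=5^{2n}(3k)^4\epsilon .
\]
Fix points for which every $\beta^{M'}(x_i,y_j)$ is within $\delta$ of \eqref{eq:values}.

Since $x_i\preceq x_0\preceq y_0\preceq y_j$, we can define $V:=\im(M'(x_0)\to M'(y_0))$ and, for $i,j\ge1$, its subspaces
\[
X_i:=\im\big(M'(x_i)\to M'(y_0)\big),\qquad Y_j:=\ker\big(V\to M'(y_j)\big).
\]
Their dimensions are given by
\begin{align*}
\dim V&=\beta^{M'}(x_0,y_0),&\dim Y_j&=\beta^{M'}(x_0,y_0)-\beta^{M'}(x_0,y_j),\\
\dim X_i&=\beta^{M'}(x_i,y_0),&\dim(X_i\cap Y_j)&=\beta^{M'}(x_i,y_0)-\beta^{M'}(x_i,y_j).
\end{align*}
By \eqref{eq:values}, up to errors of at most $2\delta$, the space $V$ has dimension $D$, the spaces $X_i$ and $Y_j$ have dimension $D/2$, and $X_i\cap Y_j$ has dimension $\frac12\dim(\Lambda_i\cap\Lambda_j)$.

The case $i=j$ shows that $X_j\cap Y_j$ has codimension at most $4\delta$ in both $X_j$ and $Y_j$. Replacing $Y_j$ by $X_j$ therefore changes intersection dimensions by at most $4\delta$. So the $X_i$ satisfy the hypotheses of Proposition \ref{prop:halving} with error $6\delta$. We conclude that
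\[
\epsilon\ge\frac{cD}{6\cdot5^{2n}(3k)^4k^{18}}\ge\frac{c_nN}{(\log N)^{23}} .
\]
Since $\frac12\beta^M$ is the mean for the sample $\{M,0\}$, the same lower bound holds for $\Gamma_{n,p}(N)$.

\emph{Step 3: Sublinearity.} Let $p<\infty$. Consider all functions $\bar\beta/N$, where $N\ge1$ and $\bar\beta$ is a sample mean from $\cM_n(N)$. Extended by $1$ to $[0,1]^{2n}$, they take values in $[0,1]$ and are monotone in each coordinate. A translation by $v$ changes such a function by $O_n(|v|^{1/p})$ in $L^p$, so this family is totally bounded by the Kolmogorov--Riesz theorem. Each member has the form $\beta^{S}/\ell$, where $S$ is the direct sum of the sample and $\ell$ is a positive integer.

Given $\theta>0$, choose a finite $\theta$-net $\{\beta^{S_j}/\ell_j\}$ in the family. Any sample mean from $\cM_n(N)$ is then within $\theta N+\max_j\ell_j$ of the rank invariant of $\lfloor N/\ell_j\rfloor$ copies of some $S_j$. Thus $\limsup_{N\to\infty}\Gamma_{n,p}(N)/N\le\theta$ for every $\theta>0$.
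\end{proof}

\end{document}
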